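\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem}{Problem}
\newtheorem*{definition}{Definition}
\newenvironment{astep}[1]{\par\medskip\noindent\textbf{Step #1.} \itshape}{\par\medskip}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\code}{code}

\title{Approximate Hausdorff matching of sets of line segments in near-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given two planar sets of non-intersecting line segments, $n$ in total, we look for a rigid motion or a similarity that minimizes their undirected Hausdorff distance. The classical constant-factor approximations take about quadratic time. For every fixed $\eps>0$ we give deterministic real-RAM algorithms that achieve the factor $9+\eps$ in $\Ot(n)$ time and the factor $3+\eps$ in $\Ot(n^{3/2})$ time. These factors hold whenever the optimum is at least a prescribed fraction $\delta$ of the diameter, and $\Ot$ hides powers of $\log(n/\delta)$. Randomized versions run in polylogarithmic time with the same work on a CREW-PRAM. Under the Orthogonal Vectors Hypothesis no factor below $3$ can be achieved in strongly subquadratic time, even for two star-shaped polygons.
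\end{abstract}

\section{Introduction}

A basic task in shape matching is to move one drawing so that it resembles another as closely as possible. Resemblance is commonly measured by the \emph{Hausdorff distance} $D_H(P,Q)$, the smallest $r$ such that each of the compact sets $P$ and $Q$ lies within Euclidean distance $r$ of the other. In this paper $P$ and $Q$ are sets of line segments in the plane, $n$ in total. Each set is \emph{non-intersecting}: its segments meet at most at endpoints. We are interested in
\[
 \opt=\inf_T D_H(T(P),Q),
\]
where $T$ ranges over the rigid motions or over the similarities. We take these to preserve orientation; reflections require only a second run of the algorithms.

For a fixed position, the distance can be computed in $O(n\log n)$ time \cite{ABB}. Alt and Scharf \cite{AS} compute it in $O(\log^2n)$ time with $O(n)$ processors, and they name matching under translations, rotations and scalings as a further problem. Exact matching is expensive: under rigid motions the bound of \cite{CGHKKK} is $O(n^6\log^2n)$.

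Alt, Behrends and Bl\"omer \cite{ABB} therefore introduced constant-factor approximations based on \emph{reference points}. Their method has two steps: (1)~align a reference point of $P$ with one of $Q$; (2)~find the best rotation about that point. With the Steiner point as reference point, the factor for rigid motions is $1+4/\pi$, and the method extends to similarities \cite{AAR}. Step (1) is fast, but step (2) takes about quadratic time. Chew, Kedem and Schirra \cite{CKS} solve the decision problem for rigid motions to any fixed relative accuracy in $O(n^2\log n)$ time. To our knowledge, no constant factor was known to be attainable in strongly subquadratic time, even for simple polygons.

For finite point sets, approximate matching can be accelerated by rounding to a grid and using sparse string matching \cite{CS,IMV,CH,Fischer}. We use this idea too. It does not apply directly to segments, because the number of grid cells they meet depends on their length divided by $\opt$, which is not bounded in terms of $n$. Quadratic conditional lower bounds are known for \emph{exact} matching under translations. They rest on the Orthogonal Vectors Hypothesis \cite{BN} or on the 3SUM hypothesis \cite{BH}, the second of which has since been refuted \cite{AVW}.

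We show that a constant factor is attainable in near-linear time, and we determine the threshold for the factors attainable in subquadratic time. The starting point is the following observation. Write $\theta X$ for the set $X$ rotated about the origin by the angle $\theta$. If $D_H(\theta P,Q)\le1$, then the neighborhoods of radii $0,1,2,\dots$, taken alternately around $\theta P$ and $Q$, are nested. We verify only that the first lies in the last. The intermediate inclusions restrict where the parts of $P$ can land, and this makes the verification fast.

A \emph{region} is a planar set that is the closure of its interior and is bounded by finitely many segments, its \emph{edges}, which meet only at endpoints.

\begin{definition}
A \emph{ladder} of length $k$ and radius $\Delta\ge2$ is a sequence of regions $A_0,\dots,A_k$ in the disk of radius $\Delta$ about the origin, such that $A_{t+2}$ contains every point within distance $1$ of $A_t$. Regions of even index are \emph{red}, the others \emph{blue}. An angle $\theta$ is \emph{interlacing} if each set in the sequence $\theta A_0,A_1,\theta A_2,A_3,\dots$ lies in the interior of the next.
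\end{definition}

\begin{problem}[Interlacing Problem]
Given a ladder of odd length $k$, list intervals of \emph{forbidden} angles such that
\begin{enumerate}
\item[(i)] no interlacing angle is forbidden, and
\item[(ii)] if an interlacing angle exists, then $\theta A_0\subseteq A_k$ for every angle $\theta$ that is not forbidden.
\end{enumerate}
\end{problem}

Our model is the real RAM with square roots, trigonometric functions and their inverses. The floor function is used only to produce integers of logarithmic length, on which the usual word operations are allowed.

\begin{theorem}\label{thm:inter}
For a ladder with $N$ edges, the interlacing problem can be solved deterministically in $\Ot(N)$ time if $k=9$, and in $\Ot(N^{3/2})$ time if $k=3$. Here $\Ot$ hides powers of $\log(N\Delta)$.
\end{theorem}

Combined with the Steiner point, this gives our main result.

\begin{theorem}\label{thm:main}
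Let $P$ and $Q$ be non-intersecting sets of $n$ line segments in total, let $\Lambda$ be the larger of their diameters, and let $0<\eps,\delta\le1/2$. For rigid motions, and likewise for similarities, a transformation $T$ with
\begin{equation}\label{eq:goal}
 D_H(T(P),Q)\le\max\{\kappa\cdot\opt,\ \delta\Lambda\}
\end{equation}
can be computed deterministically
\begin{enumerate}
\item[(a)] for $\kappa=9+\eps$ in $\Ot(\eps^{-4}n)$ time,
\item[(b)] for $\kappa=3+\eps$ in $\Ot(\eps^{-4}n^{3/2})$ time.
\end{enumerate}
Here $\Ot$ hides powers of $\log(n/(\eps\delta))$. A randomized CREW-PRAM achieves the same with high probability, in $\Ot(1)$ time and with these bounds on the work.
\end{theorem}

If $\opt>0$, the term $\delta\Lambda$ can be removed: square $\delta$ repeatedly until the distance obtained exceeds $\delta\Lambda$. The time then depends polylogarithmically on $\Lambda/\opt$.

The \emph{Orthogonal Vectors Hypothesis} says that for every $\gamma>0$ there is a $c$ such that no $O(M^{2-\gamma})$-time algorithm decides whether two lists of $M$ vectors in $\{0,1\}^{\lceil c\log M\rceil}$ contain an orthogonal pair, one vector from each list. It follows from the Strong Exponential Time Hypothesis \cite{Williams}. Assumed for the machine model in use, it shows that the constant $3$ is best possible.

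\begin{theorem}\label{thm:lower}
Let $\kappa<3$ and $\gamma>0$ be constants. Under the Orthogonal Vectors Hypothesis, no $O(n^{2-\gamma})$-time algorithm achieves \eqref{eq:goal} with $\delta=n^{-3}$, for rigid motions or for similarities. This holds even if $P$ and $Q$ are boundaries of star-shaped polygons with integer coordinates of $O(\log n)$ bits.
\end{theorem}

In particular, under this hypothesis the nearly quadratic time of \cite{AAR} is necessary for the factor $1+4/\pi$.

\section{Bands, Boxes and Seeds}\label{sec:tools}

This section describes the tools shared by our two algorithms.

\paragraph{Polar Coordinates.}
We use polar coordinates $(\rho,\varphi)$ in the annulus $1/2\le\rho\le\Delta$ and let $\varphi$ range over all real numbers. A region thus becomes a $2\pi$-periodic set, an edge has infinitely many \emph{lifts}, and a rotation adds a constant to $\varphi$. Objects are stored and counted modulo the period. Until the end of Section~\ref{sec:three}, the words \emph{left}, \emph{right} and \emph{within} compare values of $\varphi$ at equal radius.

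We split every edge at its point nearest to the origin and clip it to the annulus. From now on $N$ counts the resulting edges. A \emph{segment} will be a lifted line segment on which $\rho$ is monotone, regarded as a function $\varphi=\sigma(\rho)$. A circle about the origin is \emph{generic} if its radius is not one of the finitely many at which one of our objects begins or ends.

\begin{lemma}\label{la:mono}
The difference of two segments is monotone on their common domain.
\end{lemma}
\begin{proof}
A segment has the form $\varphi_0-\arcsin(c/\rho)$, where $c$ is the signed distance of its line from the origin. Its derivative $c/(\rho\sqrt{\rho^2-c^2})$ increases with $c$.
\end{proof}

Hence a bound on such a difference that holds at two radii also holds between them.

\paragraph{Segment Tree.}
A \emph{band} is a closed interval $I$ of radii, or the corresponding part of the annulus. An object \emph{spans} $I$ if its range of radii contains $I$. It is \emph{short} in $I$ if it meets the open band without spanning it. In that case it has an end in the open band.

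We use a segment tree \cite{dBCKO} on the radial ranges of $\Ot(N)$ objects, including all edges. Its nodes are bands, and its root is the annulus. If $n(I)$ counts the ends of objects in the interior of the node $I$, then $\sum_I n(I)=\Ot(N)$. For each region we keep the cover-lists of its edges in angular order. The edges spanning $I$ are those in the cover-lists of $I$ and its ancestors. So binary searches answer a \emph{neighbor query} in $\Ot(1)$ time: given a point of $I$, find the next edge to its left or right among those spanning $I$. At a leaf this finds the next among all edges.

\paragraph{Crossings.}
A \emph{crossing} of a band is a simple polygonal path from its inner to its outer circle that otherwise stays in the open band. For a region $A$, consider the connected components of $\partial A$ in the open band. From each component that contains a crossing (apart from its two ends) we fix one, and call it and its lifts \emph{selected}. A spanning edge is a component by itself. All other components consist of short edges and are found by a graph search.

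\begin{lemma}\label{la:between}
If a lifted crossing $\gamma$ lies in $\inter A$ and a lifted crossing $\gamma'$ avoids $A$, then a selected crossing of $\partial A$ lies between them.
\end{lemma}
\begin{proof}
In the quadrilateral between $\gamma$ and $\gamma'$, the polygonal set $\partial A$ separates these two sides. It therefore contains a path joining the other two sides, and a subpath of this is a crossing. Its component meets neither $\gamma$ nor $\gamma'$, so the whole component lies between them.
\end{proof}

\paragraph{Boxes.}
A \emph{scale} is a number $w=2\pi/2^j$ between $w_{\min}=1/(50\Delta)$ and $\pi/25$. There are $O(\log\Delta)$ scales. Fix a scale $w$ and a band $I=[\rho_1,\rho_2]$. For a lifted crossing $\gamma$ whose inner and outer ends have the angles $a$ and $b$, put
\[
 \code(\gamma)=(\lfloor a/w\rfloor,\lfloor b/w\rfloor).
\]
The segments across $I$ correspond exactly to the pairs $(a,b)$ with $|a-b|\le\tau=\arccos(\rho_1/\rho_2)$. For $c=(i,j)\in\mathbb Z^2$, let $s_c$ be the segment with inner angle $iw$ whose outer angle is the median of $iw-\tau$, $jw$ and $iw+\tau$. The median is monotone and $1$-Lipschitz in the maximum norm. By Lemma~\ref{la:mono}, $s_c$ is therefore nondecreasing in both coordinates of $c$, and every segment $\sigma$ spanning $I$ satisfies
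\begin{equation}\label{eq:round}
 |\sigma-s_c|\le(\|\code(\sigma)-c\|_\infty+1)\,w\quad\text{on }I.
\end{equation}
Moreover $s_{c+(q,q)}=s_c+qw$.

A \emph{box} is a pair $Z=(c,h)$ with an integer $h\ge1$. It stands for the set $s_c\le\varphi\le s_c+hw$ over $I$. We define the shifted box $Z+q=(c+(q,q),h)$ and the widened box $Z^+=(c-(1,1),h+2)$, and write $Z^{++}$ for $(Z^+)^+$. For every angle $\theta$,
\begin{equation}\label{eq:sand}
 \theta Z\subseteq Z[\theta]\subseteq\theta Z^{++},\qquad\text{where } Z[\theta]=Z^++\lfloor\theta/w\rfloor .
\end{equation}
The box $(c,h)$ is \emph{$L$-near} a lifted crossing $\gamma$ if $h\le L$ and $\|\code(\gamma)-c\|_\infty\le L$. For constant $L$ only $O(1)$ boxes are $L$-near $\gamma$.

\begin{lemma}\label{la:land}
Let $Z$ be $L$-near both $\gamma$ and $\gamma'$. If $\theta\gamma\subseteq\inter A$ and $\theta\gamma'$ avoids $A$, then $Z[\theta]$ is $(L+2)$-near a selected crossing of $\partial A$.
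\end{lemma}
\begin{proof}
Let $Z=(c,h)$ and $q=\lfloor\theta/w\rfloor$. The codes of $\theta\gamma$ and $\theta\gamma'$ differ from $c+(q,q)$ by at most $L+1$ in each coordinate. So does the code of the crossing that Lemma~\ref{la:between} provides between them. Widening changes the code of a box by $1$ and its width by $2$.
\end{proof}

In the next two lemmas $\Gamma$ is a set of crossings that are pairwise disjoint in the open band, and $A$ is a region with at most $N$ edges. We put $n_I=n(I)$ if $I$ is a node of the segment tree, and $n_I=N$ otherwise.

\begin{lemma}\label{la:contain}
For constant $L$, the boxes that lie in $A$ and are $L$-near a crossing of $\Gamma$ can be listed in $\Ot(|\Gamma|+n_I)$ time.
\end{lemma}
\begin{proof}
A box lies in $A$ exactly if one of its interior points does and no edge of $A$ meets its interior. The first condition is tested by point location. An edge misses the interior exactly if it stays weakly left of the box or stays weakly right of it. By Lemma~\ref{la:mono} each alternative is tested in constant time. Both are monotone along a cover-list, so each box is tested against all spanning edges by binary searches.

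The lifts of the crossings in $\Gamma$ have the same order on both circles. Hence the boxes with a fixed $h$ and a fixed offset $c-\code(\gamma)$ form a periodic sequence ordered from left to right, and there are $O(1)$ such sequences. In each of them a short edge meets the interiors of a contiguous range of boxes. We find these ranges by binary search and their union by sorting. If $I$ is not a node, we treat all edges in this second way.
\end{proof}

Given also a nonempty set $X$ of boxes, we define the \emph{filter} $(X,\Gamma,A)$. An angle $\theta$ \emph{passes} it if, for every $Z\in X$, the box $Z[\theta]$ lies in $A$ and is $1000$-near a crossing of $\Gamma$. By \eqref{eq:sand}, passing implies $\theta Z\subseteq A$ for all $Z\in X$.

\begin{lemma}\label{la:filter}
The passing angles form $O(|\Gamma|)$ intervals, which can be computed in $\Ot(|X|+|\Gamma|+n_I)$ time.
\end{lemma}
\begin{proof}
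We use Fischer's theorem \cite[Theorem 1.1]{Fischer}: for $X',Y'\subseteq\{0,\dots,U-1\}$ of size at most $s$, all $q$ with $X'+q\subseteq Y'$ can be listed deterministically in $s\log^{O(1)}U$ time.

Let $Y$ be the list from Lemma~\ref{la:contain} with $L=1000$, and let $m=2\pi/w$. We need all $q\in\{0,\dots,m-1\}$ such that $Z^++q\in Y$, modulo the period, for every $Z\in X$. There are at most $|Y|$ of them. The \emph{type} $(j-i,h)$ of a box $((i,j),h)$ is invariant under shifts. Number the occurring types consecutively, and encode a box of type $t$ as $2mt+(i\bmod m)$. Let $X'$ encode the boxes $Z^+$, and let $Y'$ contain $y$ and $y+m$ for the encoding $y$ of each box in $Y$. For $0\le q<m$ our condition is then $X'+q\subseteq Y'$.
\end{proof}

\paragraph{Cells and Seeds.}
Let $A$ and $A'$ be regions such that $A'$ contains all points at Euclidean distance at most $1$ from $A$. Take a generic circle that is not contained in $A'$, and on it a maximal arc in $A'$ that meets $A$. Let $e,e'$ be the edges of $A'$ at the ends of this arc, and let $\alpha,\alpha'$ be the first and last edges of $A$ on it. A \emph{cell} is such a quadruple $e<\alpha\le\alpha'<e'$ together with a closed interval $J$ of radii over which it persists. Its \emph{core} is the set $\alpha\le\varphi\le\alpha'$ over $J$. The cores cover $A$ on every generic circle that is not contained in $A'$.

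As the circle grows, each insertion or deletion of an edge creates and destroys $O(1)$ quadruples. So $O(N)$ cells suffice, and they can be found by neighbor queries and sorting. The three functions $\alpha-e$, $e'-\alpha'$ and $e'-e$ are monotone, with values in $[1/\Delta,2\pi]$. We cut each cell into $O(\log\Delta)$ cells so that each of these functions varies by a factor of at most $3/2$ in a cell.

A \emph{seed} of scale $w$ is a set $|\varphi-\sigma(\rho)|\le w$, $\rho\in J$, where $\sigma$ is a segment such that, over $J$,
\begin{enumerate}
\item[(S1)] all points within $8w$ of $\sigma$ lie in $A'$, and
\item[(S2)] one edge of $A$ and one edge of $A'$ stay within $50w$ of $\sigma$.
\end{enumerate}
We call the two edges in (S2) the \emph{guides} of the seed.

\begin{lemma}\label{la:seeds}
The core of a cell can be covered by $O(\log\Delta)$ seeds over the same interval $J$, in $O(\log\Delta)$ time.
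\end{lemma}
\begin{proof}
For each scale $w$ and each integer $25\le i<50$ try $\sigma=e+iw$ and $\sigma=e'-iw$. Keep $\sigma$ if $e+8w\le\sigma\le e'-8w$ and (S2) holds with edges of the cell.

Let $(\rho,\varphi)$ lie in the core. By symmetry assume that $u=\varphi-e(\rho)\le e'(\rho)-\varphi$. Since $1/\Delta\le u\le\pi$, some scale satisfies $25w\le u<50w$. Put $i=\lfloor u/w\rfloor$ and $\sigma=e+iw$, so that the point is within $w$ of $\sigma$. Throughout $J$ we have $e'-e\ge\frac23\cdot2u\ge\frac43iw$, and hence $e'-\sigma>8w$. We also have $0<\alpha-e\le\frac32u<75w$, so both $\alpha$ and $e$ are within $50w$ of $\sigma$. Thus $\sigma$ is kept.
\end{proof}

For a seed restricted to a band $I\subseteq J$, the \emph{initial box} is $Z=(\code(\sigma)-(2,2),4)$. By \eqref{eq:round} it contains the restricted seed, and $Z^{++}$ stays within $5w$ of $\sigma$. Hence $Z^{++}\subseteq A'$. By (S2), $Z$ is $52$-near both guides.

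\section{A Near-Linear Algorithm for the Interlacing Problem}\label{sec:algo}

Let $k=9$. We cover $A_0$ by boxes at the nodes of a segment tree and run filters at every node.

We first subdivide the blue picture. Two blue edges that are consecutive along the circles, over a maximal interval of radii, bound a \emph{trapezoid}. There are $O(N)$ trapezoids, and they are found in the same way as cells. Put $\omega=w_{\min}/(26N)$. We cut a trapezoid wherever its angular width, which is monotone, passes one of the values $\omega(1+1/1200)^j$, $j\ge0$. This leaves $\Ot(N)$ trapezoids with the following property:
\begin{equation}\label{eq:trap}
 \text{largest width}-\text{smallest width}\ \le\ \omega+\tfrac1{1200}\cdot\text{smallest width}.
\end{equation}

\begin{astep}{1}
Compute the seeds of the pair $(A_0,A_6)$ and the trapezoids. Build a segment tree for the edges, seeds and trapezoids. Split every seed into \emph{pieces}, one for each node that it covers. Place each piece at that node and assign its initial box to it.
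\end{astep}

Filters could be run at this point, but a node may be crossed by $\Omega(N)$ blue edges, and we cannot afford to include them all. We therefore move the pieces upward. A piece keeps its point set, scale and guides when it moves. Only its node and its box change.

Call a box $Z$ \emph{valid} if $Z^{++}\subseteq A_8$ and $Z$ is $210$-near two crossings, one lying in $A_2$ and one avoiding $\inter A_4$. Initial boxes are valid. For each piece we fix a generic circle through it, and call the arc of this circle between the two guides its \emph{probe}. We write $\hat I$ for the parent of a node $I$.

\begin{astep}{2}
Process the nodes other than the root from the leaves upward. For each piece currently at $I$ do:
\begin{enumerate}
\item In the open band $\hat I$, look for a lifted component of $\partial A_2$ that contains a crossing and meets the probe. Choose any such component, and let $\gamma$ be a selected crossing in it. Obtain $\gamma'$ from $\partial A_4$ in the same way.
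\item Among the boxes $Z$ over $\hat I$, of the scale of the piece, that are $210$-near both $\gamma$ and $\gamma'$, look for one that contains the piece and satisfies $Z^{++}\subseteq A_8$.
\item If all searches succeed, move the piece to $\hat I$ and assign $Z$ to it. Otherwise the piece stays at $I$ for good.
\end{enumerate}
\end{astep}

Every piece now lies in a valid box over its final node. We shall see that a box that could not be extended must land near one of a few blue crossings, which we define next.

The blue edges spanning a band cut it into \emph{corridors}. A corridor is \emph{rough} if it contains part of a trapezoid that is short in the band. Every other corridor lies in a single trapezoid. A spanning edge that bounds a rough corridor is a \emph{rail} of the band. The \emph{markers} of a node $I$ other than the root are
\begin{itemize}
\item the rails of $\hat I$, restricted to $I$, and
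\item the selected crossings of $\partial A_3$ in $I$, except those formed by an edge spanning $\hat I$.
\end{itemize}
The markers of the root are all selected crossings of $\partial A_3$.

\begin{astep}{3}
For each node $I$ and each scale, let $X$ be the set of boxes of that scale whose pieces ended at $I$, and let $\Gamma$ be the set of markers of $I$. If $X$ is nonempty, forbid all angles that do not pass the filter $(X,\Gamma,A_9)$.
\end{astep}

\section{Proof of Theorem \ref{thm:inter} for $k=9$}

Fix a scale $w$. A blue edge $\ell$ spanning a band is \emph{calm} if every blue edge that comes within $600w$ of $\ell$ in the open band spans the band, and its difference from $\ell$ varies by at most $w$ there.

\begin{lemma}\label{la:rail}
If a blue edge $\ell$ spans a band and is not calm, then some rail stays within $601w$ of $\ell$ throughout the band.
\end{lemma}
\begin{proof}
Let $\ell'$ violate the definition. Walk from $\ell$ to $\ell'$ along a circle in the open band on which they are within $600w$. As $600w\le24\pi$, we traverse at most $13N$ corridors. Until we enter a rough corridor, every edge that we reach spans the band. By \eqref{eq:trap}, its difference from $\ell$ varies by at most $13N\omega+600w/1200\le w$. So we enter a rough corridor before reaching $\ell'$, and the rail through which we enter has the required property.
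\end{proof}

The next lemma is the heart of the proof. Near a calm edge the blue regions consist of almost parallel stripes. Interlacing passes these stripes on to the red regions, where Step 2 finds them without knowing the angle.

\begin{lemma}\label{la:move}
Let $\theta$ be interlacing, and consider a piece with box $Z$ at a node $I$ other than the root. Suppose that $Z[\theta]$ is $212$-near the restriction to $I$ of an edge $\ell$ that is calm in $\hat I$. Then Step 2 moves the piece to $\hat I$.
\end{lemma}
\begin{proof}
Let $\sigma$ be the central segment of the piece, and let $\alpha\subseteq\partial A_0$ and $e\subseteq\partial A_6$ be its guides. By \eqref{eq:round} and \eqref{eq:sand}, $\theta\sigma$ is within $(213+212)w=425w$ of $\ell$. Let $\ell_0$ be the rotated copy of $\ell$ that agrees with $\theta\sigma$ at the radius of the probe. The \emph{offset} of a point $(\rho,\varphi)$ is $\varphi-\ell_0(\rho)$. Since $\ell$ is calm, we have:
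\begin{itemize}
\item[($*$)] A blue edge that comes within $175w$ of $\ell_0$ in the open band $\hat I$ spans $\hat I$, and its offset varies by at most $w$.
\end{itemize}
In particular, by (S2), a blue edge that meets the rotated probe spans $\hat I$ and stays within $51w$ of $\ell_0$.

\emph{The crossings.} The rotated probe begins on $\theta\alpha\subseteq\inter A_1$ and ends on $\theta e$, which avoids $A_5$. So it meets edges $\ell_1,\ell_3,\ell_5$ of $A_1,A_3,A_5$, respectively. By Lemma~\ref{la:between}, there is a crossing of $\hat I$ in $\theta\,\partial A_2$ between $\ell_1$ and $\ell_3$, and one in $\theta\,\partial A_4$ between $\ell_3$ and $\ell_5$. Both meet the rotated probe. Hence Step 2 finds some $\gamma$ and $\gamma'$.

Consider either of the two components it has chosen, rotated by $\theta$. This component meets the rotated probe at a point of $\inter A_5\setminus A_1$. The probe meets an edge of $A_1$ on one side of that point and an edge of $A_5$ on the other. The component cannot meet these edges, so it stays between them. Therefore $\theta\gamma$ and $\theta\gamma'$ stay within $51w$ of $\ell_0$.

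\emph{A long stripe in $A_8$.} Over the radial range of the piece, $\ell_1$ stays between $\theta\alpha$ and $\theta e$, and so within $50w$ of $\theta\sigma$. Thus the offsets of $\theta\sigma$ fill an interval $[y_1,y_2]$ with $-101w\le y_1\le0\le y_2\le101w$. Let $S$ be the set of points of $\hat I$ with offset in $[y_1-7w,y_2+7w]$.

Suppose that an edge of $A_7$ meets $S$ in the open band, at offset $y$. At some radius of the piece, the offset of $\theta\sigma$ differs from $y$ by at most $7w$. By ($*$) the edge is within $8w$ of $\theta\sigma$ at that radius. But by (S1) such points lie in $\theta A_6\subseteq\inter A_7$, a contradiction. Since $S$ contains $\theta\sigma\subseteq A_7$, we conclude that $S\subseteq A_7\subseteq\theta A_8$.

\emph{The box.} Let $c_0$ be the code in $\hat I$ of the segment $\ell_0-\theta$, and put
\[
 h_1=\lfloor y_1/w\rfloor-2,\qquad h_2=\lceil y_2/w\rceil+2,\qquad Z'=(c_0+(h_1,h_1),\,h_2-h_1).
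\]
By \eqref{eq:round}, the left side of $\theta Z'$ has offsets in $[y_1-4w,y_1-w]$, and its right side has offsets in $[y_2+w,y_2+4w]$. So $Z'$ contains the piece, and $\theta (Z')^{++}\subseteq S$, which gives $(Z')^{++}\subseteq A_8$. Finally, $h_2-h_1\le206$, and $c_0+(h_1,h_1)$ differs from the codes of $\gamma$ and $\gamma'$ by at most $103+51$. Thus $Z'$ satisfies all conditions of Step 2.
\end{proof}

We can now prove property (i). Let $\theta$ be interlacing, and let $Z$ be the final box of a piece that ended at $I$. Since $Z$ is valid, \eqref{eq:sand} gives $Z[\theta]\subseteq\theta A_8\subseteq A_9$. By Lemma~\ref{la:land}, $Z[\theta]$ is $212$-near a selected crossing of $\partial A_3$. Suppose that this crossing is not a marker. Then $I$ is not the root, and the crossing is formed by an edge $\ell$ spanning $\hat I$. The piece was not moved, so by Lemma~\ref{la:move} the edge $\ell$ is not calm. By Lemma~\ref{la:rail}, $Z[\theta]$ is then $(212+601)$-near a rail of $\hat I$. In all cases $Z[\theta]$ is $1000$-near a marker. Hence $\theta$ passes every filter.

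For property (ii), suppose that an interlacing angle exists and that $\theta$ is not forbidden. Then $\theta$ maps every final box, and hence every seed, into $A_9$. Consider a generic circle that meets $A_0$. If the circle lies in $A_6$, the interlacing angle shows that it lies in $A_9$. This case includes all radii below $1/2$, by the definition of a ladder. Otherwise the seeds cover $A_0$ on this circle. So $\theta$ maps a dense subset of $A_0$ into the closed set $A_9$, and $\theta A_0\subseteq A_9$.

It remains to bound the time. Step 1 takes $\Ot(N)$ time and creates $\Ot(N)$ pieces, each of which visits $\Ot(1)$ nodes.

In Step 2 we compute, once for each node $\hat I$, the components formed by its short edges of $A_2$ and $A_4$. We keep those that contain a crossing and prepare their edges for neighbor queries. This costs $\Ot(n(\hat I))$. The crossings $\gamma$ and $\gamma'$ of a piece are then found by neighbor queries from one end of the probe, among these edges and among the spanning edges. The condition $Z^{++}\subseteq A_8$ is tested for all pieces of one scale together, by Lemma~\ref{la:contain}. So a node costs $\Ot(n(\hat I))$ plus $\Ot(1)$ per piece.

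In Step 3 the rails of $\hat I$ are found by two neighbor queries for each short trapezoid. The other markers of $I$ consist of edges that are short in $\hat I$. So $I$ has $O(n(\hat I))$ markers, found in $\Ot(n(\hat I))$ time, and the root has $O(N)$. By Lemma~\ref{la:filter} all filters together take $\Ot(N)$ time. \qed

\section{Proof of Theorem \ref{thm:inter} for $k=3$}\label{sec:three}

A ladder of length $3$ is too short for moving pieces. Instead we use about $\sqrt N$ bands and treat the two colors symmetrically.

Let $B_t$ be the closure of the complement of $A_{3-t}$. The regions $B_0,\dots,B_3$ satisfy the distance condition of a ladder. If $\theta$ is interlacing for the $A_t$, then $-\theta$ is interlacing for the $B_t$. The $B_t$ are unbounded, but the tools of Section~\ref{sec:tools} look only at the annulus.

\begin{astep}{1}
Compute the \emph{red} cells, those of $(A_0,A_2)$, and the \emph{blue} cells, those of $(B_0,B_2)$, together with their seeds. Let $M=\Ot(N)$ bound the number of cells. Cut the annulus at every $\lceil\sqrt M\rceil$-th radius in the sorted list of their ends.
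\end{astep}

There are $O(\sqrt M)$ bands, and $O(\sqrt M)$ cells are short in each.

\begin{astep}{2}
For each band and scale, let $X$ consist of the initial boxes of the seeds of that scale that belong to red cells spanning the band. Let $\Gamma$ consist of all selected crossings of $\partial A_1$. If $X$ is nonempty, forbid all $\theta$ that do not pass the filter $(X,\Gamma,A_3)$. Do the same for the blue cells, with $B_1$, $B_3$ and $-\theta$.
\end{astep}

\begin{astep}{3}
For each band and each pair of a red and a blue cell that are both short in it, forbid all $\theta$ for which the interior of the rotated red core meets the interior of the blue core.
\end{astep}

For cores bounded by $\alpha\le\alpha'$ and by $\beta\le\beta'$, the angles in Step 3 form the open interval from $\min(\beta-\alpha')$ to $\max(\beta'-\alpha)$, taken modulo $2\pi$. The extrema are over the common range of radii and are attained at its ends. If that range has no interior, nothing is forbidden. So Steps 2 and 3 cost $\Ot(N)$ per band, and $\Ot(N^{3/2})$ in total.

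For property (i), let $\theta$ be interlacing. A red initial box $Z$ satisfies $Z[\theta]\subseteq\theta A_2\subseteq A_3$. One of its rotated guides lies in $\inter A_1$, and the other avoids $A_1$. By Lemma~\ref{la:land}, $\theta$ passes the red filters, and the blue filters are symmetric. Now intersect a rotated red core and a blue core with a generic circle. The red arc lies in $\inter A_3$ and has its ends in $\inter A_1$. The blue arc avoids $\inter A_1$, and its ends avoid $\inter A_3$. So neither arc contains an end of the other, and they are disjoint. Hence Step 3 does not forbid $\theta$ either.

For property (ii), suppose that an interlacing angle exists, that $\theta$ survives Step 2, and that $\theta A_0\not\subseteq A_3$. The open set $\inter(\theta A_0)\setminus A_3$ is nonempty, so it contains a point $z$ on a generic circle. This circle is not contained in $A_2$, since it would then lie in $A_3$. In particular its radius is at least $1/2$. The circle meets $A_0$, hence also $\inter A_1$, so it is not contained in $B_2$. Therefore $z$ is interior to a rotated red core and to a blue core.

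If the red cell spanned the band of $z$, Step 2 would give $z\in A_3$. If the blue cell spanned it, Step 2 would give $z\in\theta B_3$. Both contradict the choice of $z$. So both cells are short, and Step 3 forbids $\theta$. \qed

\section{Proof of Theorem \ref{thm:main}}

Let $k\in\{3,9\}$, and let $\eta$ be a sufficiently small constant multiple of $\eps$.

\paragraph{Rotations.}
Suppose first that the segments of each set are pairwise disjoint and that $D_H(\theta^*P,Q)\le1$ for some unknown $\theta^*$. Let $K$ be a regular polygon with $O(\eta^{-1/2})$ vertices that lies between the disks of radii $1$ and $1+\eta$ about the origin. Put
\[
 r_0=\eta,\qquad r_{t+1}=(1+\eta)r_t+1+\eta .
\]
Let $A_t$ be the Minkowski sum $P\oplus r_tK$ for even $t$, and $Q\oplus r_tK$ for odd $t$. The union of the Minkowski sums of $n$ disjoint segments with a convex $v$-gon has $O(nv)$ edges and can be computed in $O(nv\log^2(nv))$ time (\cite{KLPS}; see also \cite[Chapter 13]{dBCKO}). So we obtain a ladder with $N=O(n\eta^{-1/2})$ edges.

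The region $A_t$ lies between the neighborhoods of radii $r_t$ and $(1+\eta)r_t$ of its set. By the triangle inequality, $\theta^*$ is therefore interlacing. Exchanging $P$ and $Q$ gives a second ladder, for which $-\theta^*$ is interlacing.

Apply Theorem~\ref{thm:inter} to both ladders. By sorting the intervals, find a $\theta$ such that $\theta$ is not forbidden for the first ladder and $-\theta$ is not forbidden for the second. It exists by (i). By (ii),
\[
 D_H(\theta P,Q)\le(1+\eta)r_k=k+O(\eta).
\]

\paragraph{Translations and Scalings.}
The Steiner point $s(P)$ lies in the convex hull of $P$, commutes with similarities, is computable in linear time from that hull, and satisfies $|s(P)-s(Q)|\le\frac4\pi D_H(P,Q)$ \cite{AAR}.

Suppose that $\opt<r$, and let $T^*$ achieve a distance below $r$. Then $T^*(s(P))$ is within $2r$ of $s(Q)$. So one of $O(\eta^{-2})$ grid points $o$ is within $\eta r$ of it. The scale factor $\lambda^*$ of $T^*$ satisfies $|\lambda^*\diam P-\diam Q|\le2r$. So one of $O(\eta^{-1})$ positive grid values $\lambda$ satisfies $|\lambda-\lambda^*|\diam P\le\eta r$. For rigid motions we take $\lambda=1$.

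For each pair $(o,\lambda)$ form the sets $\lambda(P-s(P))$ and $Q-o$. Shorten their segments by at most $\eta r$ at each end to make them disjoint. For the right pair, some rotation has distance at most $(1+4\eta)r$. We take this length as the unit and run the algorithm for rotations. Each resulting transformation is evaluated exactly on the original sets \cite{ABB}.

We obtain a test for $r$ that either fails or returns a transformation with distance at most $(k+O(\eta))r$. It does not fail if $\opt<r$.

\paragraph{Search.}
Consider the values $r=(1+\eta)^j\delta\Lambda/10$ for $j\ge0$, up to the first one above $\Lambda$. The test succeeds for the last value, since $\opt\le\Lambda$. If it succeeds for the first, the distance is at most $\delta\Lambda$. Otherwise binary search finds a failure at some $r$ and a success at $(1+\eta)r$. Then $r\le\opt$, and the distance obtained is at most $(k+\eps)\opt$.

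All ladders have radius $\Delta=O(1/\delta)$. We solve $\Ot(\eta^{-3})$ interlacing problems with $N=O(n\eta^{-1/2})$, which gives the stated time bounds.

\paragraph{Parallel Implementation.}
Convex hulls and diameters are computed as in \cite{ACGOY}. The regions are built by merging partial unions along a balanced tree. Every proper intersection of the two boundaries in a merge is a vertex of the new union. So output-sensitive segment intersection \cite{Goodrich} and point location perform a merge with near-linear work in polylogarithmic time. Distances are evaluated by the algorithm of \cite{AS}.

The algorithms for the interlacing problem have $\Ot(1)$ rounds. Apart from Fischer's algorithm, a round consists of independent binary searches, segment tree constructions, point location, sorting, prefix sums, and spanning forests with sums along their paths. All of these take $\Ot(1)$ time with near-linear work \cite{ACGOY,JaJa}.

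We replace Fischer's algorithm by the hashing method of Cardoze and Schulman \cite{CS}. One element of $X'$ leaves at most $|Y'|$ candidate shifts. Choose $p$ at random among the first $2|Y'|\lceil\log_2(2U)\rceil$ primes. One cyclic convolution of length $p$ tests $X'+q\subseteq Y'$ modulo $p$ for all $q$. Correct shifts always survive. If $x+q\notin Y'$, then at most half of these primes divide one of the numbers $x+q-y$ with $y\in Y'$. So $O(\log(n/(\eps\delta)))$ repetitions remove all wrong candidates, in all calls, with high probability. \qed

\section{Proof of Theorem \ref{thm:lower}}

Let $u_0,\dots,u_{M-1}$ and $v_0,\dots,v_{M-1}$ be vectors in $\{0,1\}^d$, where $d=O(\log M)$ and $M$ is large. As in \cite{BN}, the fine and the coarse part of a shift each select one vector. The gap of $3$ comes from four equally spaced values on a line, a device familiar from lower bounds for the Fr\'echet distance \cite{BOS}.

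\paragraph{Construction.}
Put $L=1000$, $W=LM^2$ and $R=dW\log M$. A function $g$ on $[-\pi R,\pi R]$ that vanishes near both ends defines a closed curve in the complex plane,
\[
 C_g=\{(R+g(x))\,e^{\mathrm ix/R}\}.
\]
We define two piecewise linear functions $g$ and $h$, which vanish except as follows. For $|x|\le20W$ both equal the \emph{tent} $20-|x|/W$. Assign the $2d$ positions $100W,200W,\dots,200dW$ to the pairs $(c,s)$ of a coordinate $c$ and a sign $s=\pm1$. Around the position $x_0$ of $(c,s)$ we place the following gadget.
\begin{itemize}
\item For each $i$ with $u_i[c]=1$, the function $g$ has a triangular \emph{spike} of height $2s$ and half-width $1$ at $x_0-Li$.
\item The function $h$ equals $s$ for $|x-x_0|\le30W$, apart from the dents below, and returns to $0$ within one further unit.
\item For each integer $j$ with $|j|\le25M$ and $v_{j\bmod M}[c]=1$, the function $h$ has a \emph{dent} centered at $x_0+LMj$. It equals $-s$ up to distance $700$ from the center and returns linearly to $s$ at distance $800$.
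\end{itemize}
The tent and the gadgets occupy a sector of angle $O(1/\log M)$.

\paragraph{An Orthogonal Pair.}
Suppose that $u_i$ and $v_j$ are orthogonal, and shift $g$ by $t=L(Mj+i)\in[0,W)$. The two tents differ by at most $1$. In each gadget, the spike of an index $i'$ lands at $x_0+L(Mj+i-i')$. This is the center of a dent only if $i'=i$ and $u_i[c]=v_j[c]=1$, which is excluded. So every spike is at distance at least $L$ from all dent centers, and $h=s$ on its support. Away from the spikes and tents, the shifted $g$ is $0$ and $|h|\le1$. Thus $|g(x-t)-h(x)|\le1$ everywhere, and the rotation by $t/R$ gives distance at most $1$.

\paragraph{No Orthogonal Pair.}
We show that every similarity $T(z)=\lambda e^{\mathrm i\theta}z+b$ then has $D_H(T(C_g),C_h)\ge3-o(1)$. We may assume that this distance is below $3$ and that $|\theta|\le\pi$.

Outside two short arcs of directions $\nu$, the support functions of $T(C_g)$ and $C_h$ are $\lambda R+\langle b,\nu\rangle$ and $R$. They differ by less than $3$. Using four such directions at right angles, we get $|\lambda-1|R<3$ and $|b|<5$. So on $C_g$ the map $T$ differs from the rotation by $\theta$ by less than $9$.

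The rotated apex of the tent is therefore within distance $12$ of a point of $C_h$. At that point $h>8$, so it lies on the tent. It follows that $t=R\theta$ satisfies $|t|\le21W$.

Write the multiple of $L$ nearest to $t$ as $L(Mj+i)$, with $0\le i<M$ and $|j|\le25M$. Some coordinate $c$ has $u_i[c]=v_{j\bmod M}[c]=1$. Let $p_s$ be the tip of the spike of $i$ in the gadget $(c,s)$. The shift takes its parameter to within $500$ of a dent center. Hence all points of $C_h$ at distance at most $100$ from $T(p_s)$ have modulus $R-s$. Both rotated tips have argument $o(1)$, so
\[
 |T(p_s)|=R+2s+\zeta+o(1),\qquad\text{where }\zeta=(\lambda-1)R+\operatorname{Re}b .
\]
The distance from $T(p_s)$ to $C_h$ is thus at least $\min\{100,|3s+\zeta|-o(1)\}$. Since $\zeta$ does not depend on $s$, this is at least $3-o(1)$ for one of the two signs.

\paragraph{Polygons.}
Sample each curve at integer parameters that include its $O(Md)$ breakpoints and have cyclic gaps between $1$ and $\sqrt R/\log M$. Between breakpoints the second derivative of the curve is $O(1/R)$, so the chords deviate from it by $o(1)$. Round the vertices to multiples of $1/M$. This preserves their angular order, so we obtain two star-shaped polygons with $n=\Theta(Md+\sqrt R\log M)=O(M\log^2M)$ edges.

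For both classes of transformations, the optimum is at most $1+o(1)$ if there is an orthogonal pair, and at least $3-o(1)$ otherwise. Also $n^{-3}\Lambda=o(1)$. Scaling by $M$ makes the coordinates integers of $O(\log n)$ bits. Evaluating a transformation that satisfies \eqref{eq:goal} with $\kappa<3$ distinguishes the two cases. An $O(n^{2-\gamma})$-time algorithm, where we may take $\gamma<1$, would therefore solve the orthogonal vectors problem in $O(M^{2-\gamma/2})$ time in every logarithmic dimension. \qed

\section{Concluding Remarks}

Under the Orthogonal Vectors Hypothesis, $3$ is the threshold for strongly subquadratic approximation. The threshold for near-linear time then lies between $3$ and $9$, and we do not know where. The six additional regions are needed only for moving pieces up the segment tree.

Our bounds depend polylogarithmically on $1/\delta$, through the number of scales and the length of the integer codes. It would be interesting to obtain a bound in terms of $n$ and $\eps$ alone.

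Interlacing uses both directions of the Hausdorff distance, so the algorithms do not apply to directed matching. That the segments do not intersect is used to keep their neighborhoods of linear size and to evaluate a given position quickly.

\end{document}
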